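# A Trichotomy for Answer-Set Programming on Hereditary Twin-Closed Classes of Incidence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a disjunctive logic program has an answer set is $\Sigma_2^P$-complete, but it becomes tractable when the incidence graph has bounded treewidth or bounded signed clique-width. We ask which dense restrictions on the *unsigned* incidence graph have the same effect. We answer this for every graph class that is closed under deleting vertices and adding twins, as are the classes defined by a bound on clique-width, rank-width, mim-width or twin-width.

Four families of graphs determine the complexity: paths, sunflowers, combs and spiders. If a class omits a path, a sunflower and a spider, then answer sets can be counted in polynomial time. If it contains all spiders but omits a path, a sunflower and a comb, then consistency is decidable in quasi-polynomial time, but not in polynomial time unless FPT = W[1]. In all remaining cases consistency is NP-hard. In particular, it is NP-hard for unsigned clique-width three.

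## 1 Introduction

Disjunctive Answer Set Programming (ASP) [8] is a declarative language for search problems up to the second level of the polynomial hierarchy [4]. A standard way to obtain tractable fragments is to restrict the incidence graph, which records which atoms occur in which rules. Bounded treewidth of this graph yields linear-time algorithms [10, 13], but it applies to sparse programs only.

Bliem, Ordyniak and Woltran [3] took the step to dense programs. They gave a fixed-parameter algorithm for the clique-width of the *signed* incidence graph, whose edges also record whether an atom occurs in the head, the positive body or the negative body. Signs can raise the width arbitrarily, so they went on to examine whether signs are needed. They proved W[1]-hardness for unsigned clique-width and asked whether a constant bound on it still gives polynomial time. Later, Hecher and Kiesel [12] derived conditional lower bounds on the parameter dependence for several width measures, including clique-width.

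For SAT, several dense restrictions work without signs. Examples are bounded clique-width [23], bounded mim-width with a given decomposition [22], and β-acyclicity [19]. These restrictions are preserved when a vertex is deleted or duplicated, and so are bounded rank-width and bounded twin-width. This suggests treating all classes with these two closure properties at once. Complete classifications are known for structural restrictions of bounded-arity constraint satisfaction [11] and for restrictions on the shape of ASP rules [24]. We are not aware of one for dense structural restrictions of ASP.

This paper gives such a classification (Theorem 5). It has three parts.

First, we identify four obstructions. A class with the two closure properties is NP-hard if it contains all paths, all sunflowers or all combs. If it contains all spiders, it has no polynomial-time algorithm unless FPT = W[1]. Sunflowers already answer the above question of [3] negatively, unless P = NP.

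Second, we introduce the *connected cover number*, which is bounded exactly when a path, a sunflower and a spider are excluded. We count answer sets in polynomial time when it is bounded. Assuming FPT ≠ W[1], this accounts for every polynomial case among the classes considered.

Third, we decide consistency in quasi-polynomial time whenever a path, a sunflower and a comb are excluded. This is the main technical result. It shows that the list of NP-hard obstructions is complete, unless NP has quasi-polynomial algorithms. The proof establishes that the part of an answer set that depends on the rules through a few given atoms has a description of polylogarithmic length.

Neither algorithm needs a closure assumption or a decomposition as input.

## 2 Preliminaries

**Graphs.** Our graphs are bipartite, with sides called *atoms* and *rules*. Isomorphisms respect the sides. The *scope* $at(r)$ of a rule is its neighbourhood, and $at(F)=\bigcup_{r\in F}at(r)$. We say that a rule *contains*, *meets* or *lies inside* something if its scope does. A set $F$ of rules is *connected* if $G[F\cup at(F)]$ is. Within a family of rules, an atom is *private* to a rule if no other rule of the family contains it. Two subgraphs *touch* if they share a vertex or are joined by an edge.

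For a set $Z$ of atoms, a *$Z$-rule* is a rule that meets $Z$. The graph $G\ominus Z$ is obtained by deleting all $Z$-rules and keeping all atoms.

A class is *hereditary* if it is closed under induced subgraphs. It is *twin-closed* if it is closed under adding a vertex with the same side and neighbourhood as an existing one.

**Parameterized Complexity.** We use the standard classes FPT, W[1] and XP. Partitioned Clique asks for a clique with one vertex in each part of a given vertex partition. It is W[1]-complete when parameterized by the number of parts [20]. *Quasi-polynomial time* means time $2^{(\log N)^{O(1)}}$.

**Answer Set Programming.** A rule $r$ of a program $\Pi$ has a head $h(r)$, a positive body $p(r)$ and a negative body $n(r)$. A set $M$ of atoms violates $r$ if $p(r)\subseteq M$ and $M\cap(h(r)\cup n(r))=\emptyset$. It is a *model* if it violates no rule. The reduct $\Pi^M$ consists of the rules with $n(r)\cap M=\emptyset$, stripped of their negative bodies. A model $M$ is an *answer set* if no proper subset of $M$ is a model of $\Pi^M$. *Consistency* asks whether an answer set exists.

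We assume that the three parts of each rule are disjoint and not all empty. This loses nothing. A rule in which $p(r)$ meets $h(r)\cup n(r)$ can be deleted, an atom of $h(r)\cap n(r)$ can be removed from the head, and an empty rule makes the program inconsistent.

Fix a model $M$. A rule is *active* if $p(r)\subseteq M$ and $n(r)\cap M=\emptyset$. Its *true head* $H(r)=h(r)\cap M$ is then nonempty, and
$$M\cap at(r)=H(r)\cup p(r).$$
An active rule *supports* $U\subseteq M$ if $U\cap at(r)=H(r)$. This happens exactly when $r$ contributes a rule to $\Pi^M$ that $M\setminus U$ violates. We thus have the familiar characterization by unfounded sets [14].

**Lemma 1.** *A model $M$ is an answer set if and only if every nonempty $U\subseteq M$ is supported by some rule.*

A *piece* of $M$ is a singleton subset of $M$ or the positive body of an active rule. Both of our algorithms describe parts of $M$ by naming few pieces.

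**Graphical Representations of ASP.** The *incidence graph* $G$ of $\Pi$ has $at(r)=h(r)\cup p(r)\cup n(r)$. We write $N\ge2$ for its number of vertices. For a class $\mathcal C$, $\mathrm{ASP}(\mathcal C)$ is consistency for programs promised to have their incidence graph in $\mathcal C$.

A *support test* is given a model $M$ of some rules of $\Pi$, a set $D\subseteq M$ and an atom $a\in D$. It asks for a set $U$ with $a\in U\subseteq D$ that none of these rules supports. This is a SAT instance with one clause, expressing $U\cap at(r)\ne H(r)$, for each active rule with $H(r)\subseteq D$. Its incidence graph is an induced subgraph of $G$.

**Definition 1.** For $t\ge2$, the following graphs are given by their scopes, where $i$ ranges over $[t]=\{1,\dots,t\}$.

| Graph | Scopes |
|---|---|
| $t$-path | all $\{y_{i-1},y_i\}$ |
| $t$-sunflower | all $\{z,x_i\}$ |
| $t$-comb | all $\{x_i,y_i\}$ and all $\{y_1,\dots,y_i\}$ |
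| $t$-spider | all $\{x_i,y_i\}$ and the single scope $\{y_1,\dots,y_t\}$ |

Containment of these graphs always means induced containment. The $t$-comb contains the $t$-spider. In a graph without a $t$-path, an induced path between two atoms has at most $t$ atoms and fewer than $t$ rules. In a graph without a $t$-sunflower, $t$ rules that have private atoms have no atom in common.

**Lemma 2.** *Let $G$ have no $t$-sunflower, let $F$ be a set of $Z$-rules, and let $X$ be a set of atoms.*

(a) *Some $t|Z|$ or fewer rules of $F$ cover $at(F)$.*

(b) *Some set of at most $t|Z|$ atoms of $X$ meets every rule of $F$ that meets $X$.*

*Proof.* In either case, an inclusion-minimal choice of size $s$ yields $s$ rules of $F$ with private atoms. Each atom of $Z$ lies in fewer than $t$ of these rules. ∎

**Definition 2.** The *connected cover number* $\kappa(G)$ is the least $k\geq1$ such that, for every connected set $F$ of rules, at most $k$ rules of $F$ suffice to cover $at(F)$.

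Deleting vertices and adding twins do not increase $\kappa$. If any two scopes are nested or disjoint, then $\kappa=1$. If all induced matchings have at most $k$ edges, where $k\ge1$, then $\kappa\le k$.

**Proposition 1.** *A hereditary class has bounded $\kappa$ if and only if it omits some path, some sunflower and some spider.*

*Proof.* The $t$-path, the $t$-sunflower and the $t$-spider all have $\kappa\ge t/2$. Suppose $G$ contains none of them. Let $F$ be connected, let $e\in F$, and let $F_e$ consist of the rules of $F$ that meet $at(e)$.

Take a minimal family $f_1,\dots,f_s\in F_e$ covering $at(F_e)\setminus at(e)$. Each $f_i$ has a private atom $x_i\notin at(e)$ and an atom $y_i\in at(e)$. Each $y_i$ lies in fewer than $t$ of the $f_j$. By Turán's theorem there are at least $s/(2t)$ indices such that $y_i\notin at(f_j)$ for any distinct $i,j$ among them. Any $t$ such indices give a $t$-spider together with $e$. Hence $s<2t^2$, and $2t^2$ rules cover $at(F_e)$.

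Let $A_0=at(e)$, and let $A_{j+1}$ be the union of the scopes in $F$ that meet $A_j$. By induction, $(2t^2)^j$ rules of $F$ cover $A_j$. As there is no $t$-path, $A_t=at(F)$. ∎

## 3 Hardness Results

All our reductions start from the following problem.

> **Empty Intersection.** *Instance:* A nonempty set $\Omega$, disjoint nonempty sets $X_1,\dots,X_k$ with $k\ge3$, and a set $S(v)\subseteq\Omega$ for each $v\in\bigcup_i X_i$.
> *Question:* Are there $v_i\in X_i$ with $\bigcap_i S(v_i)=\emptyset$?

To reduce 3-SAT to it, split the variables into $k$ groups. Let $X_i$ be the set of assignments to group $i$, let $\Omega$ be the set of clauses, and let $S(v)$ contain the clauses that $v$ does not satisfy. Groups of size one show NP-hardness.

Our programs let an answer set choose the $v_i$, while a smaller model of the reduct names an element of the intersection in binary. This is a form of saturation [4]. Saturated binary pointers also appear in [12], and the hardness of two quantifier blocks on acyclic structures with large domains is known from quantified constraint satisfaction [9].

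Let $b=\lceil\log_2(|\Omega|+1)\rceil$, and identify $\Omega$ with a family of proper subsets of $[b]$. The atoms are the elements of the *blocks* $X_i$ and of some *registers*, which are disjoint copies of $[b]$. The *trace* of a set of atoms on a register is their intersection, read as a subset of $[b]$.

A *layout* is a family of scopes, each a union of blocks and at least one register. The scopes must cover all atoms. Moreover, any two registers must be linked by a sequence of scopes in which consecutive ones share a register.

For a scope $E$ and $P\subseteq Q\subseteq E$, let $\langle P,Q\rangle_E$ be the rule with head $Q\setminus P$, positive body $P$ and negative body $E\setminus Q$. A *target* of $E$ consists of all register atoms of $E$ and one atom from each block in $E$. A subset $P$ of a target $Q$ is *legal* if

- $P$ contains the block atoms of $Q$,
- $P$ has the same trace $\omega$ on all registers in $E$, and
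- $\omega\in S(v)\cup\{[b]\}$ for every block atom $v\in Q$.

For every scope $E$, target $Q$ and set $P\subsetneq Q$, the program contains the constraint $\langle P,P\rangle_E$. If $P$ is not legal, it also contains $\langle P,Q\rangle_E$.

**Lemma 3.** *The program has an answer set if and only if the instance of Empty Intersection is positive.*

*Proof.* Let $M$ be an answer set. If $M$ had two atoms in one block, no rule containing that block would be active, contrary to Lemma 1. So each $M\cap E$ lies inside a target, and the constraints force it to equal that target. Hence $M$ consists of all registers and one atom $v_i$ from each block.

Every set $M$ of this form is a model. Its reduct stems exactly from the rules $\langle P,M\cap E\rangle_E$ with $P$ not legal. A set $J\subseteq M$ violates the reduced rule exactly if $J\cap E=P$. Thus $J$ is a model of the reduct if and only if it contains every $v_i$ and has one common trace $\omega\in\bigcap_iS(v_i)\cup\{[b]\}$ on all registers. Such a $J\ne M$ exists if and only if the intersection is nonempty. ∎

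**Theorem 1.** *If a hereditary twin-closed class $\mathcal C$ contains all paths, all sunflowers or all combs, then $\mathrm{ASP}(\mathcal C)$ is NP-hard.*

*Proof.* For sunflowers, use one register $Y$ and the scopes $X_i\cup Y$. For paths, use registers $Y_1,\dots,Y_k$ and the scopes $X_i\cup Y_i\cup X_{i+1}\cup Y_{i+1}$.

For combs, use the scopes $X_i\cup Y_i$ and $E_j=Y_1\cup\dots\cup Y_j$ for $j\ge2$. On $E_j$, generate only the rules $\langle P,E_j\rangle_{E_j}$ in which $P$ has one trace on $Y_1,\dots,Y_{j-1}$ and a different trace on $Y_j$. There are at most $4^b$ of these. The proof of Lemma 3 still applies: the scopes $X_i\cup Y_i$ force the form of $M$, and the retained rules force equal traces by induction on $j$.

Each of the three programs has polynomial size. Its incidence graph arises from a sunflower, a path or a comb by deleting vertices and adding twins. ∎

**Theorem 2.** *If a hereditary twin-closed class $\mathcal C$ contains all spiders, then $\mathrm{ASP}(\mathcal C)$ has no polynomial-time algorithm unless FPT = W[1].*

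*Proof.* Use the scopes $X_i\cup Y_i$ and $Y_1\cup\dots\cup Y_k$. The program has size $2^{bk}$ times a polynomial. We therefore need hard instances with small $\Omega$, which we obtain by a known bitwise comparison (see, e.g., [15]).

Take an instance of Partitioned Clique with $\nu$ vertices, and give the vertices distinct names of $\lceil\log_2\nu\rceil$ bits. For each pair of parts, create a block consisting of the edges between them. The number $k$ of blocks depends only on the parameter.

Let $\Omega$ consist of the triples $(\alpha,\beta,j)$, where $\alpha\neq\beta$ are blocks that share a part and $j$ is a bit position. For an edge $v$ in $\alpha$ or $\beta$, consider bit $j$ of its endpoint in the shared part. The set $S(v)$ omits $(\alpha,\beta,j)$ exactly if $v\in\alpha$ and this bit is $0$, or $v\in\beta$ and this bit is $1$.

The intersection is empty if and only if the chosen edges agree on their endpoints, that is, form a clique. Finally, $2^{bk}\le(2k^2\lceil\log_2\nu\rceil+2)^k\le f(k)\,\nu$ for a computable $f$. A polynomial-time algorithm for $\mathrm{ASP}(\mathcal C)$ would thus put Partitioned Clique in FPT. ∎

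## 4 Algorithms

A clause that is not yet satisfied reveals the values of all its assigned variables. Dense algorithms for SAT rely on this fact [22, 23]. An active rule, in contrast, does not reveal which of its head atoms are true. Most of this section is devoted to recovering those atoms from few positive bodies.

### 4.1 Polynomial Time

Throughout this subsection, $\kappa(G)\le k$ for a constant $k$. The hypothesis of the first lemma is modelled on the elementary sets of [7].

**Lemma 4.** *Let $M$ be a model and $U\subseteq M$. Suppose that every nonempty $C\subsetneq U$ has an* exit, *that is, an active rule $r$ with $H(r)\subseteq C$ that meets $U\setminus C$. Then $U$ is covered by at most $g(k)=(k+1)^{k+2}$ pieces.*

*Proof.* Let $\beta(X)$ be the least number of pieces covering $X\subseteq M$. Put $\theta_0=k$ and $\theta_{j+1}=k(\theta_j+1)$, so that $\theta_{k+1}\le g(k)$. Let $F_j$ consist of the active rules with $H(r)\subseteq U$ and $\beta(H(r))\le\theta_j$. A *$j$-cluster* is the atom set of a component of $G[U\cup F_j]$. Such a cluster $C$ is a singleton or is covered by $k$ rules of $F_j$. Hence $\beta(C)\le\theta_{j+1}$.

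Suppose $\beta(U)>\theta_{k+1}$. For $j\le k$, every $j$-cluster is then a proper subset of $U$ and has an exit. This exit belongs to $F_{j+1}$. It does not belong to $F_j$, because it leaves the cluster.

We build a *descent*. Start with any $a_k\in U$. For $j=k,\dots,0$, let $C_j$ be the $j$-cluster of $a_j$, let $r_j$ be an exit of $C_j$, and choose an atom $a_{j-1}\in U\setminus C_j$ of $r_j$. Since $r_{j-1},\dots,r_0\in F_j$, the clusters $C_{j-1},\dots,C_0$ all lie in the $j$-cluster of $a_{j-1}$, which is not $C_j$. So the $k+1$ clusters are pairwise disjoint.

The rules $r_j$, together with the rules of the components defining the $C_j$, form a connected set whose scopes cover all $C_j$. Hence $k$ of these rules cover all $C_j$. Each of them has its true head inside a single cluster. Some $C_j$ therefore meets none of their true heads and is covered by their positive bodies. This gives $\beta(C_j)\le k$, whereas $\beta(C_j)\ge\beta(H(r_j))>\theta_j\ge k$. ∎

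A *pattern* is a pair $(K,I)$ of atom sets with $I\subseteq K\ne\emptyset$. Its scope is $K$, and $M$ *matches* it if $M\cap K=I$. In a *pattern system*, each pattern is marked as forbidden or covering. A *solution* is a set $M$ that matches no forbidden pattern and each of whose atoms lies in the scope of a matched covering pattern. The next lemma uses component caching [2].

**Lemma 5.** *If the incidence graph of a pattern system has $\kappa\le k$, then its solutions can be counted in polynomial time.*

*Proof.* Order the atoms as $a_1,\dots,a_m$. A *state* is a pair $(i,S)$, where $S$ is a connected component of the patterns that agree with some assignment $\sigma$ to $a_1,\dots,a_i$. Given $i$, any patterns of $S$ that cover $at(S)$ determine both $at(S)$ and the restriction of $\sigma$ to it. They thereby determine $S$, which consists of all patterns inside $at(S)$ that agree with this restriction. Since $k$ patterns suffice, there are polynomially many states.

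Let $\#(i,S)$ count the solutions of $S$ on $at(S)$ that agree with $\sigma$. For $i=m$ it is computed directly. If $a_{i+1}\notin at(S)$, it equals $\#(i+1,S)$.

Otherwise we sum over the two values of $a_{i+1}$, each time dropping the patterns that disagree. Atoms of $at(S)$ that lie in no remaining pattern must be false. The summand is $0$ if one of them has been set to true. If not, it is the product of $\#(i+1,S')$ over the remaining components $S'$. The total count is the product over the states with $i=0$. ∎

A clause is a forbidden pattern, and adding all covering patterns $(\{a\},\{a\})$ does not increase $\kappa$. Lemma 5 therefore also solves support tests.

Let $\Pi[K]$ be the program with atom set $K$ and all rules of $\Pi$ inside $K$. A *brick* is a pattern $(K,I)$ such that the rules of $\Pi[K]$ are connected and cover $K$, and $I$ is an answer set of $\Pi[K]$.

**Lemma 6.** *One can compute in polynomial time a list of bricks with the following property. A model $M$ is an answer set if and only if every atom of $M$ lies in the scope of a listed brick that $M$ matches.*

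*Proof.* List all bricks in which $K$ is a union of at most $k$ scopes and $I$ is the intersection of $K$ with a union of at most $k(1+g(k))$ positive bodies and singletons. Support tests decide which of these candidates are bricks.

Suppose $M$ satisfies the condition, and let $\emptyset\ne U\subseteq M$. Some matched brick $(K,I)$ has $U\cap K\neq\emptyset$. A rule of $\Pi[K]$ supports $U\cap K$, and hence supports $U$. So $M$ is an answer set.

Conversely, let $M$ be an answer set. Choose a minimal set $F^*$ of rules that provides support for every nonempty subset of $M$. Every atom of $M$ lies in $K=at(F)$ for some component $F$ of $F^*$. A rule of $F^*$ supporting a subset of $I=M\cap K$ belongs to $F$, so $(K,I)$ is a brick.

It remains to show that this brick is listed. Cover $K$ by at most $k$ rules $r\in F$. Then $I$ is the union of their sets $p(r)\cup H(r)$. For each such $r$, take a minimal nonempty $U\subseteq M$ that no rule of $F^*\setminus\{r\}$ supports. Then $r$ supports $U$, so $H(r)\subseteq U$. Every nonempty $C\subsetneq U$ is supported by a rule of $F^*\setminus\{r\}$. That rule does not support $U$, so it is an exit of $C$. By Lemma 4, $g(k)$ pieces cover $H(r)$. Since pieces are subsets of $M$, the brick has the required form. ∎

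**Theorem 3.** *For every fixed $k$, the answer sets of a program with $\kappa(G)\le k$ can be counted in polynomial time.*

*Proof.* Forbid $(at(r),p(r))$ for every rule $r$, and use the listed bricks as covering patterns. By Lemma 6, the solutions are the answer sets.

Given a connected set of patterns, replace each by its rule or by the rules of its brick. The result is a connected set of rules with the same atoms. It is covered by $k$ rules, each inside one of the given patterns. So the system has $\kappa\le k$, and Lemma 5 applies. ∎

### 4.2 Quasi-Polynomial Time

Fix $t$, and call a graph *tame* if it has no $t$-path, $t$-sunflower or $t$-comb. All constants in this subsection depend only on $t$.

The algorithm repeatedly splits the program by deleting the rules through a few atoms. Some true atoms then lose their justification, and the algorithm has to guess a set containing them. We first develop the graph theory, then show that there are few guesses to try, and finally give the algorithm.

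#### 4.2.1 The Structure of Tame Graphs

We use a theorem of Galvin, Rival and Sands [5], in the form given in [1]: *for all $s$ and $s'$, every graph with a sufficiently long path contains an induced path on $s$ vertices or $K_{s',s'}$ as a subgraph.*

**Lemma 7.** *For every $c$ there is a constant $w(c)$ with the following property. In a tame graph, let $e_1,\dots,e_m$ be a sequence of rules in which consecutive terms share an atom and each atom lies in at most $c$ terms. Then $m<w(c)$.*

*Proof.* Choose $a_i\in at(e_i)\cap at(e_{i+1})$. Form a graph with a separate vertex for every term of $e_1,a_1,e_2,\dots,e_m$, with adjacency inherited from the given graph. It has a Hamiltonian path and no $K_{c+1,c+1}$. For large $m$ it therefore has an induced path on $2t+2$ vertices. Such a path contains no twins, so it is also an induced path of the given graph. It contains a $t$-path, a contradiction. ∎

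A *rake* of length $m$ consists of rules $e_1,\dots,e_m$ with a common atom, pairwise non-touching connected induced subgraphs $P_1,\dots,P_m$, and atoms $x_i\in P_i$. We require that $e_i$ contains an atom of $P_i$, no atom of $P_j$ for $j>i$, and no $x_j$ for $j\ne i$.

**Lemma 8.** *There is a constant $q$ such that tame graphs have no rake of length $q$.*

*Proof.* In each $P_i$ take an induced path from $x_i$ to an atom of $e_i$. Let $a_i^1=x_i,a_i^2,\dots$ be its at most $t$ atoms. Colour a pair $i<j$ with the least $s$ such that $a_i^s\in at(e_j)$, or with $0$ if there is none. For large $q$, Ramsey's theorem gives $2t$ indices whose pairs all have the same colour. Renumber them $1,\dots,2t$.

If the colour is $0$, the last atom of the $i$th path is private to $e_i$. This gives a $t$-sunflower.

Otherwise the colour is some $s\ge2$. For $i,j\in[t]$, the atom $a_{2i-1}^s$ lies in $e_{2j}$ exactly if $i\le j$, and $a_{2i-1}^{s-1}$ lies in no $e_{2j}$. These atoms, the path rules between them, and the rules $e_{2j}$ induce a $t$-comb. ∎

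The next proof borrows the potential function of Pilipczuk, Pilipczuk and Rzążewski [21], introduced in their simplification of [6].

**Lemma 9.** *Let $G$ be tame with at most $N$ vertices, and let $Y$ be a set of at least two atoms. In polynomial time one can find a set $Z$ of $O(\log N)$ atoms such that every component of $G\ominus Z$ contains at most $|Y|/2$ atoms of $Y$.*

*Proof.* Put $s=2t+1$ and $\varepsilon=1/(2ts^2)$. If $|Y|\le4/\varepsilon$, take $Z=Y$. Otherwise start with $Z=\emptyset$, and suppose a component of $G\ominus Z$ contains a set $Y'\subseteq Y$ with $|Y'|>|Y|/2$. A *random path* is obtained by choosing two ends independently and uniformly from $Y'$, and then a uniform induced path between them in $G\ominus Z$.

Choose $a_0,\dots,a_s\in Y'$ independently and uniformly, and join consecutive ones in this way. Some two non-consecutive paths must touch. Otherwise $a_0$ and $a_s$ would have distance at least $s-1=2t$ in the graph induced by the paths. Non-consecutive paths are independent, so two independent random paths touch with probability at least $1/s^2$.

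Say that an atom *hits* a path if it lies on the path or in one of its rules. If two paths touch, an atom of one hits the other. Each path has at most $t$ atoms, so some atom $z$ hits a random path with probability at least $\varepsilon$. The ends coincide with probability less than $\varepsilon/2$. Thus, with probability at least $\varepsilon/2$, the path has distinct ends and is destroyed by adding $z$ to $Z$.

Let $\Phi=\sum\ln(1+\pi_{ab})$, summed over ordered pairs of distinct $a,b\in Y$, where $\pi_{ab}$ counts the induced $a$–$b$ paths in $G\ominus Z$. Initially $\Phi=O(|Y|^2\log N)$. Destroying a fraction $\delta$ of the paths of a connected pair lowers its term by at least $\delta/2$. Adding $z$ therefore lowers $\Phi$ by at least $\varepsilon|Y|^2/16$, and the process stops after $O(\log N)$ steps. The atom $z$ is found by enumerating all induced paths, which have bounded length. ∎

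The following property is an analogue of uniform quasi-wideness [18].

**Lemma 10.** *There are constants $c,d$ with the following property. Let $G$ be tame with at most $N$ vertices, and let $\theta,\Lambda\ge1$. Let $Y$ be a set of more than $d\theta(2\Lambda)^{d+1}$ atoms, of which every rule contains at most $\theta$. Then there is a set $Z$ of at most $c\log N$ atoms such that at least $\Lambda$ components of $G\ominus Z$ meet $Y$.*

*Proof.* Let $d=w(3tq)$, and choose $c$ large enough for $d$ applications of Lemma 9. Suppose no such $Z$ exists. The *weight* of a subgraph is its number of atoms in $Y$.

Start with a component $D_0$ of $G$ of weight at least $|Y|/\Lambda$ and an atom $a_0\in D_0$. In stage $i=1,\dots,d$, apply Lemma 9 inside $D_{i-1}$, whose weight we call $m$. The resulting components have weight at most $m/2$, and fewer than $\Lambda$ have positive weight. So two of them have weight at least $m/(2\Lambda)$. Choose three paths in $D_{i-1}$:

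1. A shortest path from $a_{i-1}$ to an atom of either of these two components. Call the component reached $B_i$, and the other one $D_i$.
2. A shortest path $Q_i$ from the atoms of $B_i$ to the atoms of $D_i$. Call its last atom $a_i$.
3. A shortest path within $B_i$ from the end of the first path to the start of $Q_i$.

Together they form a walk from $a_{i-1}$ to $a_i$ with between $1$ and $3t$ rules. All $B_i$ and $D_i$ have weight greater than $d\theta$.

Concatenate the $d$ walks. By Lemma 7, some atom $z$ lies in rules of $q+1$ different stages. For each of these stages $i$ except the last, choose such a rule $e_i$. The rules of later stages lie in $D_i$ with all their atoms, so $z\in D_i$. Hence $e_i$ is the last rule of the first path or the last rule of $Q_i$. In the former case let $P_i=B_i$. In the latter case let $P_i$ be induced by $B_i$ and all of $Q_i$ except its last rule and last atom.

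Now $P_i$ is connected, lies in $D_{i-1}$, does not touch $D_i$, and contains an atom of $e_i$. For $j>i$, both $P_j$ and $e_j$ lie in $D_i$. Since $B_i$ has weight greater than $d\theta$, it has an atom $x_i$ outside all chosen rules. In order of decreasing $i$ we obtain a rake of length $q$, contradicting Lemma 8. ∎

#### 4.2.2 Describing the Dependent Atoms

Let the incidence graph $G$ be tame. Fix an answer set $M$ and a set $Z$ of atoms.

**Definition 3.** $\Delta=\Delta(M,Z)$ is the union of all subsets of $M$ that are supported by $Z$-rules only.

Let $F$ be the set of active rules with $H(r)\subseteq\Delta$. It contains every rule that supports a subset of $\Delta$. A number is *small* if it is bounded by a polynomial in $|Z|+\log N$ that depends only on $t$. Put $\ell=\lceil\log_2N\rceil+2$.

We will enlarge $Z$ to sets $Z^*\supseteq Z$ of size at most some $\lambda\ge1$. A rule of $F$ is then *outer* if it meets $Z^*$, and *inner* otherwise. We put
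$$L=(t\lambda+1)\ln(2N),\qquad m_0=\lceil qL\lambda(2\ell+1)\rceil .$$
The next lemma is where the minimality of $M$ is used.

**Lemma 11.** *Let $P_1,\dots,P_m$ be pairwise non-touching connected induced subgraphs of $G$, where $m\ge m_0$. Let $P_i$ have atom set $C_i\cup\{x_i\}$ with $\emptyset\ne C_i\subseteq\Delta$, where $x_i\in C_i$ is allowed. Suppose every $r\in F$ contains at most $\ell$ of the $x_i$ outside $H(r)$. Then there is an inner rule $r$ such that $H(r)$ lies in the union of at most $L$ of the $C_i$, but $at(r)\cap\Delta$ lies in no single $C_i$.*

*Proof.* Suppose not. For each $a\in\Delta$, fix a set $U_a\subseteq\Delta$ that contains $a$ and is supported by $Z$-rules only. By Lemma 2(b), some nonempty $T_i\subseteq C_i$ of size at most $t\lambda$ meets every outer rule that meets $C_i$. Let
$$\mathcal U_i=\{\emptyset\}\cup\{U_a\cap C_i : a\in T_i\}.$$

Let $\emptyset\ne J\subseteq[m]$. For each $i\in J$ choose a member of $\mathcal U_i$ independently and uniformly, and let $U$ be the union of the choices. It is nonempty with probability at least $1/2$. By Lemma 1, some $r\in F$ supports $U$ with probability at least $1/(2N)$. In particular, $H(r)\subseteq\bigcup_{i\in J}C_i$.

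Call $i\in J$ *critical* if $H(r)$ meets $C_i$, or if $r$ is outer and meets $C_i$. For a critical $i$, some member of $\mathcal U_i$ prevents $r$ from supporting $U$. If $H(r)$ meets $C_i$, the empty set does so. Otherwise $U_a\cap C_i$ does so, for $a\in T_i\cap at(r)$. With $j$ critical indices we get $(1-1/(t\lambda+1))^j\ge1/(2N)$, and hence $j\le L$.

Suppose $r$ is inner. By our assumption, $at(r)\cap\Delta\subseteq C_i$ for some $i$. As $r$ supports $U$ for some choice, there is an $a\in T_i$ with
$$U_a\cap at(r)=(U_a\cap C_i)\cap at(r)=H(r).$$
Then $r$ supports $U_a$ although it is not a $Z$-rule. This is impossible, so $r$ is outer. Consequently the set $J'$ of those $i\in J$ for which $r$ meets $C_i$ has between $1$ and $L$ elements, and $H(r)\subseteq\bigcup_{i\in J'}C_i$.

Starting from $J=[m]$, record $r$ together with one index of $J'$, remove $J'$ from $J$, and repeat. This produces at least $m/L$ pairs. At least $m/(L\lambda)$ of their rules share an atom of $Z^*$, and we keep only these pairs.

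Each recorded rule meets its own $C_i$ and none of the later ones. Its true head avoids the atoms $x_j$ of all other pairs, so it contains at most $\ell$ of them. By Turán's theorem, we can keep a fraction $1/(2\ell+1)$ of the pairs so that no rule contains the $x_j$ of another pair. What remains is a rake of length at least $q$, contradicting Lemma 8. ∎

To turn a large cover number into a set of atoms suitable for Lemma 10, we use sampling.

**Lemma 12.** *Let a family of at most $N$ sets cover a set $X$ of at most $N$ elements, and let $m$ be a positive integer. If every subcover has more than $m(1+\ln N)$ members, then there is $Y\subseteq X$ with $|Y|\ge m/\ell$ of which every member contains at most $\ell$ elements.*

*Proof.* The cover number is at most $1+\ln N$ times the fractional cover number [16]. By LP duality there is thus a distribution on $X$ that gives each member mass at most $1/m$. Draw $m$ independent samples. A given member receives $\ell$ or more of them with probability at most $\binom m\ell m^{-\ell}\le1/\ell!<1/N$. In some outcome, therefore, every member and hence every element receives fewer than $\ell$ samples. Let $Y$ be the set of sampled elements. ∎

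**Lemma 13.** *Let $Y$ be a set of atoms disjoint from $\Delta$. Let $F'\supseteq F$ be a set of rules that covers $Y$, such that each rule of $F'$ meets $\Delta$ and contains at most $\ell$ atoms of $Y$. Then $|Y|$ is small.*

*Proof.* Put $\lambda=|Z|+\lceil c\log N\rceil$ and $\Lambda=m_0+t\lambda\ell$. Suppose $|Y|>d\ell(2\Lambda)^{d+1}$. Lemma 10, applied to $G'=G[\Delta\cup Y\cup F']$, gives a set $Z_0$ and $\Lambda$ atoms of $Y$ in distinct components of $G'\ominus Z_0$. Let $Z^*=Z\cup Z_0$. By Lemma 2(a), the $Z^*$-rules of $F'$ cover at most $t\lambda\ell$ atoms of $Y$. Discarding those leaves at least $m_0$ atoms $x_i$.

For each $x_i$ choose a rule $f_i\in F'$ containing it. In the graph induced by $\Delta$ and the inner rules, choose a component whose atom set $C_i$ meets $f_i$. Add $f_i$ and $x_i$ to obtain $P_i$. The $P_i$ lie in distinct components of $G'\ominus Z_0$, so they do not touch. Lemma 11 gives an inner rule that meets both some $C_i$ and $\Delta\setminus C_i$. This is impossible, since $C_i$ comes from a component. ∎

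The atoms of $\Delta$ itself are harder to handle, because they may be hidden in large heads. We run the descent of Lemma 4 from many starting points at once.

**Lemma 14.** *$\Delta$ is covered by a small number of pieces.*

*Proof.* Let $Y_0\subseteq\Delta$ be a set of which every piece contains at most $\ell$ atoms. By Lemma 12, it suffices to show that $|Y_0|$ is small. Put
$$w=w(2t),\qquad \lambda=|Z|+(w+1)\lceil c\log N\rceil,\qquad\theta=L+w\ell .$$

*Clusters.* For $j=0,\dots,w$ in turn, let
$$F_j=\{r\in F:|H(r)\cap Y_j|\le\theta\}.$$
Each rule of $F_j$ contains at most $\theta+\ell$ atoms of $Y_j$. Use Lemma 10 to obtain a set $Z_j$ and a set $Y_{j+1}\subseteq Y_j$ whose atoms lie in distinct components of $G[\Delta\cup F_j]\ominus Z_j$. There are constantly many applications, each with polynomial loss. So if $|Y_0|$ exceeds a suitable small bound, we can achieve $|Y_{w+1}|>wm_0$. We derive a contradiction from this.

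Let $Z^*=Z\cup Z_0\cup\dots\cup Z_w$, and let $G_j$ be induced by $\Delta$ and the inner rules of $F_j$. Note that $F_0\subseteq\dots\subseteq F_w$. A *$j$-cluster* is now the atom set of a component of $G_j$. It contains at most one atom of $Y_{j+1}$. An *exit* of a $j$-cluster $C$ is an inner rule with $H(r)\subseteq C$ that meets $\Delta\setminus C$. For $j<w$, every such exit belongs to $F_{j+1}\setminus F_j$.

*Descents.* From each $y\in Y_{w+1}$ we attempt a descent. Put $a_{w-1}=y$. For $j=w-1,\dots,0$, let $C_j$ be the $j$-cluster of $a_j$, choose an exit $r_j$, and choose an atom $a_{j-1}\in\Delta\setminus C_j$ of $r_j$. The descent is *stuck at $j$* if $C_j$ has no exit. Each descent stays in the component of $G_w$ containing its starting atom, and these components are distinct.

We claim that fewer than $m_0$ descents are stuck at any given $j$. Suppose otherwise. For each of them, let $P$ be the component of $G_j$ with atom set $C_j$. If $j=w-1$, put $x=y$. If $j<w-1$, add to $P$ the rule $r_{j+1}$ and an atom $x\in H(r_{j+1})\cap Y_0$, which exists because $r_{j+1}\notin F_{j+1}$.

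These graphs $P$ are connected and lie in distinct components of $G_w$. The atoms $x$ belong to $Y_0$, so an active rule contains at most $\ell$ of them outside its true head. Lemma 11 gives an inner rule $r$ whose true head lies in at most $L$ of the stuck clusters. Then $|H(r)\cap Y_{j+1}|\le L$, so $r\in F_{j+1}\subseteq F_w$. Hence $r$ lies in one component of $G_w$, and $H(r)$ lies in a single stuck cluster. By the last condition of Lemma 11, $r$ is an exit of that cluster. This proves the claim.

*The contradiction.* Since $|Y_{w+1}|>wm_0$, some descent is never stuck. As in Lemma 4, its clusters $C_{w-1},\dots,C_0$ are pairwise disjoint. Each $H(r_j)$ contains more than $w\ell$ atoms of $Y_0$. Any other $r_i$ contains these atoms only in its positive body, and so contains at most $\ell$ of them. Thus every $r_j$ has a private atom, and no atom lies in $t$ of the $r_j$.

For each $j<w-1$, insert between $r_{j+1}$ and $r_j$ the rules of a shortest path in $G_j$ from $a_j$ to $H(r_j)$. These paths have fewer than $t$ rules each and run in disjoint clusters. In $G[\Delta\cup F]$ we obtain a sequence of at least $w(2t)$ rules, in which consecutive terms share an atom and each atom lies in at most $2t$ terms. This contradicts Lemma 7. ∎

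**Definition 4.** A *window* is a triple $(D,K,I)$ of atom sets such that $D\subseteq I\subseteq K$ and $I$ is a model of $\Pi[K]$. It *fits* $(M,Z)$ if $I=M\cap K$, $\Delta(M,Z)\subseteq D$, and every active rule with $H(r)\subseteq D$ lies inside $K$.

**Lemma 15.** *Given a program with a tame incidence graph and an integer $s$, one can compute a list of windows in time $N^{\mathrm{poly}(s+\log N)}$ such that, for every answer set $M$ and every $Z$ with $|Z|\le s$, some listed window fits $(M,Z)$.*

*Proof.* We construct a fitting window from a small number of atoms and rules, without further reference to $M$. The list is obtained by trying all such choices.

First choose a small family of pieces covering $\Delta$, by Lemma 14. Next choose a small family $F_1\subseteq F$ covering $at(F)\setminus\Delta$. It exists by Lemma 12 and by Lemma 13 with $F'=F$. Let $K_0$ be the union of the chosen pieces and $at(F_1)$. Then $K_0\supseteq\Delta\cup at(F)$. Moreover, $I_0=M\cap K_0$ is the union of the chosen pieces and the positive bodies of $F_1$.

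Now choose a minimal set $Y$ of atoms outside $K_0$ that meets every rule of $\Pi$ which meets $\Delta$ and does not lie inside $K_0$. For each $y\in Y$, one of these rules meets $Y$ in $y$ alone. Add these rules to $F$ to form $F'$. No rule of $F$ meets $Y$, so Lemma 13 shows that $|Y|$ is small. Define
$$D=\{a\in I_0:\text{ every rule containing }a\text{ lies inside }K_0\text{ or meets }Y\}.$$
Then $\Delta\subseteq D$.

An active rule with $H(r)\subseteq D$ contains an atom of $D$, so it lies inside $K_0$ or meets $Y$. By Lemma 2(a), the scopes of those that meet $Y$ are covered by a small subfamily $F_2$. Put $K=K_0\cup at(F_2)$. Then $M\cap K$ is the union $I$ of $I_0$ and the positive bodies of $F_2$. The window $(D,K,I)$ fits, and it is determined by the chosen pieces, $F_1$, $Y$ and $F_2$. ∎

#### 4.2.3 The Algorithm

Deleted rules must still be satisfied. This is ensured by branching.

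**Lemma 16.** *Let $G$ be tame, and let $R'$ be a set of $Z$-rules with $|Z|\le s$, where $s\geq1$. In time $N^{O(s\log N)}$ one can list partial assignments to $at(R')$ whose extensions are exactly the models of $R'$.*

*Proof.* We branch on atoms. A branch is output when all rules are satisfied, and discarded when one is violated. Otherwise, by Lemma 2(b), some unassigned atom lies in at least a fraction $1/(ts)$ of the rules not yet satisfied. We branch on it. One of its two values satisfies at least a fraction $1/(2ts)$ of those rules. A branch has length at most $N$ and takes this value $O(s\log N)$ times, which bounds the number of branches. ∎

**Theorem 4.** *For every fixed $t$, consistency is decidable in quasi-polynomial time for programs whose incidence graph has no induced $t$-path, $t$-sunflower or $t$-comb.*

*Proof.* We define a procedure $\mathrm{Solve}(Z,C,\sigma,D)$. Here $C$ is a component of $G\ominus Z$ with atom set $W$ and rule set $R$, $\sigma$ is a partial assignment, and $D$ is a set of atoms. Call $M_W\subseteq W$ *good* if it agrees with $\sigma$ on $W$, is a model of $R$, and every subset of $M_W$ that no rule of $R$ supports lies in $D$.

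If $|W|=1$, the procedure accepts exactly if a good set exists. Otherwise it applies Lemma 9 to $C$ with $Y=W$, and adds the resulting atoms to $Z$ to obtain $Z'$. It then tries every pair consisting of

- an assignment $\tau$ from Lemma 16 for the $Z'$-rules in $R$, and
- a window $(D',K,I)$ from Lemma 15 for $s=|Z'|$,

such that $\sigma$, $\tau$ and the assignment that $I$ defines on $K$ are compatible. Let $\sigma'$ be their union. The procedure accepts if, for some pair, both of the following hold.

1. Every $U\subseteq D'\cap W$ that is supported, with respect to $I$, by no rule of $R$ inside $K$ lies in $D$.
2. $\mathrm{Solve}(Z',C',\sigma',D')$ accepts for every component $C'$ of $C\ominus Z'$.

*If the procedure accepts, a good set exists.* By induction, each component $C'$ has a good set. Their union $M_W$ agrees with $\sigma'$, and is therefore a model of $R$. Let $U\subseteq M_W$ be supported by no rule of $R$. A rule of $C'$ supporting $U\cap C'$ would also support $U$. So $U\cap C'\subseteq D'$ for every $C'$, that is, $U\subseteq D'$. Condition 1 gives $U\subseteq D$.

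*If an answer set $M$ agrees with $\sigma$ and $\Delta(M,Z)\subseteq D$, the procedure accepts.* A rule that supports a subset of $M\cap W$ is a $Z$-rule or belongs to $R$. Hence $M\cap W$ is good, which settles the case $|W|=1$. Otherwise, choose $\tau$ in agreement with $M$ and a window fitting $(M,Z')$. Every rule that supports a subset of $D'$ lies inside $K$. Condition 1 therefore follows from the goodness of $M\cap W$. Condition 2 holds by induction.

We call $\mathrm{Solve}(\emptyset,C,\emptyset,\emptyset)$ for each component $C$ of $G$. By Lemma 1, good sets for these calls combine to an answer set, and $\Delta(M,\emptyset)=\emptyset$ for every answer set $M$. So all calls accept if and only if the program is consistent.

*Running time.* The recursion has depth $O(\log N)$, so $|Z'|=O(\log^2N)$ throughout. Each call thus makes quasi-polynomially many recursive calls, and the total number of calls is quasi-polynomial. Condition 1 amounts to one support test for each atom of $(D'\cap W)\setminus D$. These are SAT instances with tame incidence graphs. They are solved in quasi-polynomial time by the same recursion with the windows and Condition 1 left out. ∎

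## 5 The Trichotomy and Its Consequences for Width Measures

We can now state the classification.

**Theorem 5.** *Let $\mathcal C$ be a hereditary twin-closed class. Exactly one of the following cases applies.*

1. *$\mathcal C$ omits some path, some sunflower and some spider; equivalently, $\kappa$ is bounded on $\mathcal C$. Then $\mathrm{ASP}(\mathcal C)$ is solvable, and answer sets can be counted, in polynomial time.*
2. *$\mathcal C$ contains all spiders but omits some path, some sunflower and some comb. Then $\mathrm{ASP}(\mathcal C)$ is solvable in quasi-polynomial time, but not in polynomial time unless FPT = W[1].*
3. *$\mathcal C$ contains all paths, all sunflowers or all combs. Then $\mathrm{ASP}(\mathcal C)$ is NP-hard.*

*Proof.* In each of the four families, larger members contain the smaller ones. Also, the $t$-comb contains the $t$-spider. So the cases are exhaustive and exclusive. Case 1 follows from Proposition 1 and Theorem 3, case 2 from Theorems 2 and 4, and case 3 from Theorem 1. ∎

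**Corollary 1.** *Assume FPT ≠ W[1]. Let $\pi$ be an integer-valued parameter of unsigned incidence graphs that does not increase when vertices are deleted or twins are added. Then consistency is solvable in polynomial time for every fixed bound on $\pi$ if and only if $\kappa$ is bounded by a function of $\pi$.*

*Proof.* Apply Theorem 5 to each class $\{G:\pi(G)\le k\}$, and note that FPT ≠ W[1] implies P ≠ NP. ∎

Sunflowers are trees, trees have clique-width at most three, and adding twins preserves this bound. Theorem 1 therefore gives the following.

**Corollary 2.** *Consistency is NP-hard for programs whose unsigned incidence graph has clique-width at most three. In particular, it is not in XP for this parameter unless P = NP.*

Finally, the exponent in Theorem 4 has to grow with $t$, under the Satisfiability Hypothesis [17]. This hypothesis states that 3-SAT on $\nu$ variables has no $2^{O(\nu^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$.

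**Proposition 2.** *Assume the Satisfiability Hypothesis. For every integer $\delta\ge1$ there is a class in case 2 of Theorem 5 on which consistency has no $2^{O((\log N)^\gamma)}$-time algorithm for any $\gamma<\delta+1$.*

*Proof.* Take a complete $m$-ary tree of depth $\delta$ and give every node a register. Each internal node contributes the scope formed by its own register and those of its children. Each leaf contributes the scope formed by its register and a block of its own. Let $\mathcal C$ be the hereditary twin-closed class generated by these layouts, for all $m$.

The class contains all spiders. Up to twins, its graphs are forests whose components have bounded diameter, and each atom lies in at most two rules. So it omits some path, the $3$-sunflower and the $3$-comb.

Given a 3-CNF formula on $\nu$ variables, put $m=\lceil\nu^{1/(\delta+1)}\rceil$. Split the variables into $m^\delta$ groups of at most $m$ variables. The construction of Section 3 yields an equivalent program of size $2^{O(m\log\nu)}$, in time of the same form. The assumed algorithm would then decide the formula in time $2^{O(\nu^{1-\varepsilon})}$ for some $\varepsilon>0$. ∎

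## 6 Conclusion

We have classified ASP consistency on all hereditary twin-closed classes of unsigned incidence graphs. Assuming FPT ≠ W[1], the polynomial cases are exactly those of bounded connected cover number. Assuming that NP has no quasi-polynomial algorithms, the NP-hard cases are exactly those containing all paths, all sunflowers or all combs.

The classification does not cover classes that are not twin-closed, such as those defined by a bound on treewidth. It also leaves open which of the NP-hard classes remain in NP and which are $\Sigma_2^P$-complete. A further problem is to determine, for each class in the intermediate case, the best exponent of $\log N$.
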